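\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\tron}{\textsc{Tron}}
\newcommand{\case}[1]{\par\smallskip\noindent\texttt{#1}\ }
\title{\tron\ on Highly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much connectivity it takes to make the game \tron\ fair.
For all $n>k\geq 3$ we construct a $k$-connected graph with $n$ vertices on
which a player of our choice can take all but $O(k)$ vertices. This is optimal
up to the constant factor. We also show that, for every fixed $\varepsilon>0$,
the game is PSPACE-complete on graphs of connectivity at least
$n^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

\tron\ takes its name from a film of 1982, in which two motorcyclists try to
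wall each other in with the trails they leave behind. On an undirected graph it
is played as follows. Alice chooses a start vertex, and then Bob chooses another
one. From then on they alternately extend their paths by one step, to a vertex
that nobody has used. A player who can move must do so. If one player is stuck,
the other goes on alone. The path with more vertices wins.

Bodlaender \cite{B} proved the game PSPACE-complete on directed graphs, and
Bodlaender and Kloks \cite{BK} solved it in polynomial time on trees.
Miltzow \cite{M} proved PSPACE-completeness on undirected graphs. With given
start positions the game is also known as undirected partizan geography, which
Fox and Geissler \cite{FG} showed to be PSPACE-complete on bipartite graphs.
Miltzow also asked how lopsided a game can be. He found graphs, the
\emph{visages}, on which one player gets all but a constant number of vertices.
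Hoske, Rollin, Ueckerdt and Walzer \cite{HRUW} settled the extremal question for
weighted trees. For the related graph sharing games, Cibulka et al.\ \cite{C}
gave $k$-connected examples on which one player gets almost all the weight.

There are $k$-connected visages for every fixed $k$ \cite[section 3.2]{M}.
Their building blocks are pairs of $k$-ary trees with leaves at distance $2k$,
so each block has more than $k^k$ vertices. The loser is locked into such a
block, and the construction exists only for $k=O(\log n/\log\log n)$, where $n$
is the number of vertices. This leaves room for the hope that connectivity
$\log n$, or $\sqrt n$, or at least linear connectivity keeps the two scores
close. How large must the connectivity be, compared with $n$, to make \tron\
fair? We are not aware of earlier work on this question.

We give an extremal result and a complexity result. First, for all $n>k\geq3$
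there is a $k$-connected graph with $n$ vertices on which Bob can take at least
$n-900k$ vertices, and another one on which Alice can (theorem
\ref{thm:extremal}). Each player always gets at least $k/2$ vertices. So the
largest possible ratio of the scores has order exactly $n/k$. In particular,
for every $\varepsilon>0$ there are arbitrarily large graphs of connectivity
$\Omega(\varepsilon n)$ on which one player takes $(1-\varepsilon)n$ vertices.
Second, for every fixed $0<\varepsilon<1/2$, deciding the winner is
PSPACE-complete on graphs of connectivity at least $n^{1-\varepsilon}$. This
holds without given start positions, and even under the promise that one player
can take $(1-\varepsilon)n$ vertices (theorem \ref{thm:hard}).

We have not tried to optimize the constants.

\section{Basic Observations}

\begin{definition}
We write $\#A$ and $\#B$ for the numbers of vertices that Alice and Bob have at
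the end. As in \cite{M}, the \emph{outcome} is $\#B/\#A$. Bob maximizes it and
Alice minimizes it. A player \emph{secures} $m$ vertices if he or she has a
strategy that yields at least $m$ vertices against every opponent. A vertex is
\emph{free} as long as nobody has used it. A vertex or subgraph is
\emph{touched} if it is not entirely free.
\end{definition}

High degrees protect both players for a while.

\begin{lemma}[Degree]\label{lem:degree}
In every play on a graph of minimum degree at least $k$ we have
$\#A\geq k/2$ and $\#B\geq k/2$.
\end{lemma}
\begin{proof}
Suppose a player gets stuck with $m$ vertices. At that moment the opponent has
at most $m+1$ vertices. All neighbors of the stuck player are used, so
$k\leq(m-1)+(m+1)$.
\end{proof}

The next observation is Miltzow's \cite{M}. It allows us to concentrate on Bob.

\begin{lemma}[Super-vertex]\label{lem:super}
Suppose Bob secures $m$ vertices in $G$. If we add a vertex adjacent to all of
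$G$, then Alice secures $m+1$ vertices in the new graph.
\end{lemma}
\begin{proof}
She starts on the new vertex. Then Bob enters $G$ first, she may enter it
anywhere, and she follows the strategy of the second player.
\end{proof}

\section{Extremal Question}\label{sec:extremal}

We keep the plan of Miltzow's visage. The graph has a waiting area made of
paths, a large ring, and two kinds of bottleneck vertices between them, which we
call hubs. Bob can always outwait Alice, because he may start either on a new
path or directly in front of her. He keeps the two kinds of hubs in balance, and
uses the very last hub to cut her off in the ring.

Two difficulties arise if only $O(k)$ vertices may be wasted. First, Alice has
time to move around and to destroy any small part of the graph that Bob depends
on. Second, she may ignore the hubs and simply eat the ring. We therefore build
the ring so that she cannot walk far without being at distance three from the
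hubs. Each time this happens, Bob uses up a hub himself. In return, she can
hide for $\Theta(k)$ moves at the end. So Bob needs a large yard to wait in, and
he has to keep a way into it open throughout the game.

\subsection{The Construction}

\begin{example}[compact visage]\label{ex:G}
Let $k\geq3$, $L\geq15$, $n\geq 60kL$ and $t=5k$. The graph $G(n,k,L)$ has the
following parts and no further edges.
\begin{itemize}
\item There are two \emph{classes} $X$ and $Y$ of $k$ \emph{hubs} each.

\item There are $20k$ \emph{rooms} and a vertex set $R$, the \emph{yard}. A room
is a path with vertices numbered $0,\dots,L$. Its \emph{doors} $0$ and $L$ are
adjacent to all of $R$. Its other vertices are adjacent to all hubs.

\item The \emph{ring} has vertex sets $J_1,\dots,J_s$ of size $2t+1$ and
\emph{bundles} $1,\dots,s$, with indices modulo $s$. Bundle $i$ consists of
$2t+1$ \emph{corridors}. A corridor is a path $c_0,\dots,c_{10}$, and each of its
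vertices is adjacent to the entire set written below it:
\[
\underbrace{c_0}_{J_i}\quad
\underbrace{c_1\ \ c_2\ \ c_3}_{X}\quad
\underbrace{c_4\ \ c_5\ \ c_6}_{Y}\quad
\underbrace{c_7\ \ c_8\ \ c_9}_{X}\quad
\underbrace{c_{10}}_{J_{i+1}}
\]

\item There may be up to two \emph{annexes}. An annex is an arbitrary graph with
at most $L-5$ vertices, each of which is adjacent to all hubs. Annexes are needed
only in section \ref{sec:complexity}.
\end{itemize}
The ring has $(120k+12)s$ vertices. So we can choose $s$ and $|R|$, with
$20k\leq|R|<140k+12$, such that there are exactly $n$ vertices. At most
\begin{equation}\label{eq:outside}
2k+20k(L+1)+(140k+12)+2L\leq 33kL
\end{equation}
vertices lie outside the ring. In particular $s\geq3$.
\end{example}

We call the vertices of $R,J_1,\dots,J_s$ \emph{junctions}. Hubs and junctions
together form an independent set. Rooms, corridors and annexes are called
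\emph{pieces}. A vertex of a piece is a \emph{port} if it is adjacent to hubs,
and an \emph{end} if it is adjacent to junctions. Every vertex of a piece is
exactly one of the two. Note that the ring may be relabeled in the opposite
direction.

\begin{lemma}\label{lem:connected}
The graph $G(n,k,L)$ is $k$-connected.
\end{lemma}
\begin{proof}
Delete fewer than $k$ vertices. Some room is intact, and it connects all
remaining vertices of $X$, $Y$ and $R$. Some corridor of bundle $i$ is intact, and
it connects the remaining vertices of $J_i$ to those of $X$. None of the sets
$X,Y,R,J_i$ has been deleted entirely, and every vertex of a piece is adjacent
to all of one of them.
\end{proof}

The ring stays almost Hamiltonian when it is damaged. The \emph{zone} $Z_i$
consists of $J_i$ and the corridors of bundles $i-1$ and $i$.

\begin{lemma}[Long path]\label{lem:path}
Suppose that at most $t$ corridors and junctions in total are touched. Then for
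every $i$ there is a free path in the ring that starts in $J_{i+1}$, avoids
$Z_i$, and has at least $n-58kL$ vertices.
\end{lemma}
\begin{proof}
Assign $t+1$ vertices of $J_j$ and $t$ vertices of $J_{j+1}$ to bundle $j$, so
that every junction of the ring is assigned once. Let $d_j$ count the touched
corridors and junctions of bundle $j$. Then $\sum_j d_j\leq t$.

Bundle $j$ has at least $t+1-d_j$ free junctions in $J_j$, at least $t-d_j$ free
junctions in $J_{j+1}$, and at least $2(t-d_j)+1$ free corridors. Using exactly
these numbers we zigzag between $J_j$ and $J_{j+1}$. This gives a path from $J_j$
to a vertex $c_{10}$. It leaves out $2d_j$ corridors and $2d_j$ junctions of the
bundle, that is, $24d_j$ vertices.

Concatenate these paths for $j=i+1,\dots,i+s-2$. The result avoids $Z_i$ and
misses at most $24(2t+1)+24t\leq25kL$ vertices of the ring. Now use
\eqref{eq:outside}.
\end{proof}

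\subsection{The Opening}

The \emph{opening} lasts as long as the number $f$ of free hubs is at least two.

\begin{definition}
A room is \emph{fresh} if all its vertices are free, and \emph{whole} if its
vertices $4,\dots,L-4$ are free. A position is \emph{tidy} if every whole room is
fresh.

The \emph{reach} of Alice is the largest number of steps she could make through
free vertices without leaving her piece. It is $0$ if she is not in a piece.
Suppose Bob is in a room or an annex. A \emph{runway} is a possibly empty path of
free ports in his piece that starts next to him, and that Alice cannot get to
without first visiting a hub or a junction.
\end{definition}

Tidiness prevents Alice from preparing a long waiting place that has no exit to
the yard. Bob maintains it by cutting every whole room that she touches.

\begin{lemma}[Landing]\label{lem:landing}
Suppose Bob is to move from a hub, or is to choose his start vertex, and some
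room is fresh. Let $P$ be the piece that Alice visited last. Assume that every
whole room other than $P$ is fresh. If $P$ is a whole room, assume that its used
vertices are consecutive.

Then Bob can move into a room so that the position is tidy, and he has a runway
of at least $q$ ports followed by a free door. Here $q$ is the reach of Alice
after his move. If he gives up tidiness, he can get $q+2$ ports instead.
\end{lemma}
\begin{proof}
We distinguish two cases.

\case{Case 1} The piece $P$ is a room whose vertices $5,\dots,L$ are free, when
numbered from a suitable door. Bob moves to vertex $5$. Now $P$ is not whole and
$q\leq4$. The runway $6,\dots,L-1$ has at least $9$ ports.

\case{Case 2} Otherwise. Then $P$ is not a whole room, since consecutive vertices
that avoid $4,\dots,L-4$ all lie on one side. So the position is tidy.

We claim that $q\leq L-5$. This is clear in a corridor or an annex. In a room,
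$L-4$ steps require $L-4$ consecutive free vertices. Either these include
$4,\dots,L-4$, or they are $5,\dots,L$ or $0,\dots,L-5$. We have excluded all
three possibilities.

Bob moves to vertex $4$ of a fresh room and has a runway of $L-5$ ports. If he
gives up tidiness, he moves to vertex $2$ and has $L-3$ ports.
\end{proof}

We say that Bob \emph{lands} when he makes this move. In the opening he follows
three rules.

\case{Rule 1} If he is on a hub, he lands. If $f=2$, he gives up tidiness and
takes the longer runway.

\case{Rule 2} If he is on a port, he moves to a hub whenever Alice is on a hub,
on a junction, or on a port with $f$ odd. He chooses the class with more free
hubs, and $X$ in case of a tie.

\case{Rule 3} Otherwise he makes one step along his runway.

\begin{definition}
A position with Alice to move is \emph{good} if the numbers of free hubs in $X$
and $Y$ differ by at most one, and one of the following holds.
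\begin{enumerate}
\item[g1] Bob is on a hub. Alice is on a junction, or else $f$ is even and she is
on a hub or a port. No whole room has a used vertex, except possibly the one she
stands on.
\item[g2] Bob is on a port of a room or an annex, and the position is tidy.
Alice is in a piece, and $f$ is even if she is on a port. Bob has a runway with
at least as many ports as her reach.
\item[g3] Bob is on a port of a room or an annex, and the position is tidy.
Alice is on a hub and $f$ is odd.
\end{enumerate}
Bob \emph{takes control} if he moves to a good position in which $f\geq3$ and at
most $k$ junctions, rooms and corridors in total are touched.
\end{definition}

\begin{lemma}[Opening]\label{lem:opening}
Suppose Bob takes control. Then he can follow the rules until Alice is stuck or
only one hub $h$ is free. At that moment at most $5k$ rooms are touched, and at
most $t$ corridors and junctions in total. If only $h$ is free, one of the
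following holds.
\begin{enumerate}
\item[(a)] Alice has just taken the last hub of the class not containing $h$. Bob
is on a hub, or he is on a port of a room with a runway of at least two ports
followed by a free door.
\item[(b)] Bob has just taken the last hub of $X$, and Alice is on a junction.
\end{enumerate}
\end{lemma}
\begin{proof}
We first check that a move of Alice and the reply of Bob lead from a good
position to a good position.

\case{Case g1} Alice moves from a junction to an end, from a hub to a port, within
her piece, or from a port to a hub. In each case lemma \ref{lem:landing} applies.
If she is now on a port, then $f$ is even. If she is on a hub, then $f$ is odd. So
the landing gives g2 or g3.

\case{Case g2} Neither player is in a whole room, so steps within their pieces
keep the position tidy. Suppose Alice stays in her piece. If she is now on a port
and $f$ is odd, rule 2 gives g1. Otherwise rule 3 applies and gives g2, since her
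reach has dropped by at least one. If she moves to a junction, rule 2 gives g1.
If she moves to a hub, she comes from a port, so $f$ was even. Again rule 2
gives g1.

\case{Case g3} Alice moves to a port and $f$ is odd. Rule 2 gives g1.

\smallskip
Alice takes a hub only when $f$ is even, and Bob never takes one from the smaller
class. So the classes remain balanced. The one exception to the above is that a
landing with $f=2$ may destroy tidiness. This does no harm, because the next hub
that is taken ends the opening, and lemma \ref{lem:landing} is not used again.

Next we count. Alice steps onto a junction only in case g2, and Bob answers by
taking a hub. So she visits at most $2k-1$ further hubs and junctions, and enters
at most $2k$ further pieces. Bob lands at most $2k$ times and touches no corridor
or junction. Together with the $k$ objects touched earlier, this gives both
bounds. In particular a fresh room is always available.

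Finally, when $f=2$ each class has one free hub. If Bob takes one of them, he does
so by rule 2 with $f$ even. Then Alice is on a junction and we have (b). Suppose
Alice takes one while Bob is on a port. Then the position was of type g2. No hub
is taken while the type remains g2, and Bob took control with $f\geq3$. So his
last landing was made with $f=2$, and he has two ports to spare. This gives (a).
\end{proof}

\subsection{The Endgame}

\begin{lemma}[Control]\label{lem:control}
If Bob takes control, he secures $n-58kL$ vertices.
\end{lemma}
\begin{proof}
Bob plays the opening by lemma \ref{lem:opening}. We apply lemma \ref{lem:path} to
the position at its end. It suffices to find an $i$ such that, from then on, Alice
uses ring vertices only in $Z_i$, and Bob gets to a vertex $c_{10}$ of bundle $i$
without using ring vertices outside $Z_i$. He then follows the long path.

Below, Alice enters the interior of at most two corridors after the opening. So
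every bundle always has a \emph{spare} corridor, in which $c_1,\dots,c_{10}$ are
free. From any hub Bob can move to its vertex $c_6$ or $c_9$ and walk on to
$c_{10}$. This settles the case that Alice is stuck during the opening, since Bob
is then on a hub or next to a free one.

So let $h$ be the only free hub. In situation (a), Bob makes one step along his
runway, or moves from his hub to vertex $2$ of a fresh room. Then Alice moves to a
port. In situation (b), Alice moves to an end. Then Bob moves to vertex $2$ of a
fresh room.

If Bob has to pass more time, he \emph{idles}. He follows his runway to the door,
and then alternates between free yard vertices and doors of fresh rooms. While
idling he can always get to $h$ within four moves: yard, door, port, $h$.

\case{Case 1} Alice has entered a room or an annex. Bob takes $h$ with his next
move. She cannot get there first: in (a) it is his turn, and in (b) she is on a
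door, which is not adjacent to $h$. Now she is separated from the ring, and Bob
uses any spare corridor.

\case{Case 2} We are in situation (a) and Alice has entered a corridor. Her port
is adjacent to only one class, and that class is used up. Bob makes another step
along his runway, and she has to step along the corridor. By symmetry she moves
towards $c_{10}$.

If $h\in X$, she entered at $c_4$, $c_5$ or $c_6$. We call $c_9$ the
\emph{target}. If $h\in Y$ and she entered at $c_1$, $c_2$ or $c_3$, the target is
$c_6$. In both cases Bob takes $h$ at once. After her next step she is still short
of the target. Let $i$ be the number of her bundle.

Otherwise $h\in Y$ and she entered at $c_7$, $c_8$ or $c_9$. We continue with
case 3.

\case{Case 3} We come from case 2, or we are in situation (b) and Alice is in the
ring. Then $h\in Y$ and $X$ is used up. Within two steps Alice is on an end
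adjacent to some $J_i$. From there she alternates between $J_i$ and ends adjacent
to $J_i$, until she steps from an end into the interior of a corridor. All this
happens inside $Z_i$, and she passes no neighbor of $h$.

Bob idles meanwhile, for at most $2|J_i|+3=4t+5$ moves. Including his landing and
his way back to $h$, he needs at most $2t+5\leq15k$ fresh rooms and at most as
many yard vertices. They are available by lemma \ref{lem:opening}.

By symmetry Alice finally steps from $c_0$ to $c_1$ in bundle $i$. Her next three
steps are forced, and $c_4$ is the first neighbor of $h$ on her way. So Bob has
four moves before she could take $h$, and he takes it first. After her next step
she is no further than $c_5$. The target is $c_6$.

\smallskip
In cases 2 and 3, Bob now moves from $h$, which is adjacent to the target. If the
target and all later vertices of her corridor are free, he moves to the target and
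walks to $c_{10}$. If not, her corridor is already blocked ahead of her, and he
uses a spare corridor of bundle $i$. Either way no hub is free and the vertex
behind her is used. So she never leaves her corridor.

If Alice gets stuck earlier in this description, then the ring vertices she has
used since the opening lie in one zone $Z_i$. Bob goes to $h$, unless he is on a
hub already, and uses a spare corridor of bundle $i$.
\end{proof}

\begin{theorem}\label{thm:extremal}
For all $n>k\geq3$ there is a $k$-connected graph with $n$ vertices on which Bob
secures $n-900k$ vertices, and one on which Alice does. Under optimal play, the
maximum of $\#B/\#A$ over all $k$-connected graphs with $n$ vertices is
$\Theta(n/k)$, with absolute constants. The same holds for $\#A/\#B$.
\end{theorem}
\begin{proof}
For $n\leq900k$ the first statement holds for the complete graph. For $n\geq900k$
take $G(n,k,15)$ without annexes. It is $k$-connected by lemma
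\ref{lem:connected}. If Alice starts on a hub or a junction, Bob starts on a hub
chosen as in rule 2, which gives g1. If she starts in a piece, he lands, which
gives g2. So he takes control with his first move, and lemma \ref{lem:control}
applies. For Alice and $n>900k$, apply lemma \ref{lem:super} to $G(n-1,k,15)$.

For $n\geq1800k$ these graphs give a ratio of at least $n/(1800k)$. For smaller
$n$ the complete graph gives at least $1/2$. By lemma \ref{lem:degree} the ratio
never exceeds $2n/k$.
\end{proof}

Thus for every fixed $\alpha<1/1800$ there are arbitrarily large graphs of
connectivity at least $\alpha n$ on which Bob wins by a linear margin. We do not
know whether this remains true for every $\alpha<1$.

\section{Complexity Question}\label{sec:complexity}

Once a player has taken control, the game is decided. We now let a hard game
determine who takes control. We reduce from the following problem. We are given an
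undirected graph $D$, with the first player on $v_1$ and the second player on
$v_2\neq v_1$. They move as in \tron, and whoever is stuck first loses. Deciding
whether the first player wins is PSPACE-complete \cite[theorem 2]{M},
\cite[theorem 3]{FG}.

We must force the players to begin in the right places. As in the overhead graphs
of \cite{M}, we do this with long paths that punish every other choice.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1/2$. Deciding whether Alice has a winning strategy is
PSPACE-complete for undirected graphs with $n$ vertices and connectivity at least
$n^{1-\varepsilon}$, \emph{without} given start positions. It remains PSPACE-hard
under the promise that one of the players secures $(1-\varepsilon)n$ vertices.
\end{theorem}
\begin{proof}
A play has at most $n$ moves, so the problem is in PSPACE. Let $(D,v_1,v_2)$ be
given. We add the edge $v_1v_2$ if it is missing, which does not change the game
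on $D$. Put
\[
\ell=|V(D)|+5,\qquad m=2\ell,\qquad L=2m.
\]
Let $F$ consist of $D$, two new paths $a_1,\dots,a_\ell$ and
$b_0,b_1,\dots,b_\ell$, and the edges $a_\ell v_1$ and $b_\ell v_2$. It has
$3\ell-4\leq L-5$ vertices. Let $\lambda$ be the number of vertices of a longest
path in $F$. The reduction does not need to compute it. Using the edge $v_1v_2$ we
see that
\[
\lambda\geq2\ell+3=m+3.
\]
A path that misses one of the two new paths has at most $2\ell-4$ vertices. Hence
every longest path runs from $a_1$ to $b_0$.

Let $p=\lceil1/\varepsilon\rceil$, $M=61pL$, $k=M^p$ and $n=M^{p+1}$. Take
$G(n-1,k,L)$ with two annexes, $F$ and a copy $F'$ whose vertices we mark with
primes. Add one vertex $z$, adjacent to
\begin{itemize}
\item all hubs,
\item the vertices $m-1$ and $m$ of every room, and
\item the vertices $b_1$, $b_1'$ and $a_2'$.
\end{itemize}
The resulting graph $H$ can be built in polynomial time. It is $k$-connected by
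lemma \ref{lem:connected}, and $k\geq n^{1-\varepsilon}$.

After $z$ is used, the game takes place in $G(n-1,k,L)$. Section
\ref{sec:extremal} then applies with either player in the role of Bob. So a player
who takes control after $z$ is used secures all but
$58kL+1\leq\varepsilon n$ vertices. In the positions below, at most two hubs are
used and at most four junctions, rooms and corridors are touched. So we only have
to check that they are good.

\medskip\noindent\emph{Claim.} Suppose a player is to move from $z$. Suppose the
opponent has either made one move, which was not to $a_1$, or two moves, the first
of which was not to a door. Then the player can take control.
\medskip

We write ``he'' for the player and ``she'' for the opponent.

\case{Case 1} She is on a junction, or she started on a hub. He takes a hub chosen
as in rule 2. This gives g1.

\smallskip
In the remaining cases she has visited a piece, and we let $P$ be the last one.
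No hub is used unless she stands on it. So he gets g2 or g3 if he moves to a port
where the position is tidy and his runway is at least as long as her reach.

\case{Case 2} The piece $P$ is a room whose vertex $m$ is free. He moves there.
Her reach is at most $m-1$. The half of the room that she has not visited is a
runway of $m-1$ ports.

\case{Case 3} The piece $P$ is a corridor, or a room whose vertex $m$ is used. Her
reach is at most $m$. He moves to vertex $m-1$ of a fresh room and has a runway of
$m$ ports.

\case{Case 4} The piece $P$ is an annex. If she has made one move and stands on
$b_0$, $b_0'$ or $a_1'$, he moves to $b_1$, $b_1'$ or $a_2'$ respectively. Then her
reach is $0$. Otherwise she is on a hub, or has used two vertices of $P$, or stands
on a vertex where no longest path begins. So her reach is at most $\lambda-2$. He
moves to $b_1$ or $b_1'$, whichever lies in the other annex, and has a runway of
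$\lambda-2$ ports. This proves the claim.

\medskip
If Alice does not start on $z$, then Bob takes control. Unless she starts on a
door, he starts on $z$ and uses the claim. If she starts on a door, he starts on
vertex $m$ of the same room and moves to $z$ next. After her third move she is in
a room or on a hub. Her first room is not whole, so case 2 or case 3 applies as
written.

If Alice starts on $z$ and Bob does not start on $a_1$, then she takes control by
the claim. So let them start on $z$ and $a_1$. If she now moves to a hub, he takes
a hub of the other class and has g1. If she moves into a room or into $F'$, the
position is tidy and her reach is at most $\max(m+1,\lambda-2)=\lambda-2$. He moves
to $a_2$, where he has a runway of $\lambda-2$ ports. This gives g2.

Her only remaining move is to $b_1$. Now both players are in $F$ and Bob is to
move. Whoever leaves $F$ first moves to a hub. The other then takes a hub of the
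other class and has control. So each player must try to stay in $F$ longer than
the other. A move to $b_0$ loses this contest for Alice. Otherwise both walk along
their paths. Bob arrives at $v_1$, Alice arrives at $v_2$ directly afterwards, and
they play the given game on $D$ with Bob as the first player.

Thus Bob secures $(1-\varepsilon)n$ vertices of $H$ if the first player wins on
$D$, and Alice secures that many otherwise. Since PSPACE is closed under
complement, the theorem follows.
\end{proof}

The rooms in this reduction grow with $D$. For this reason it does not reach
linear connectivity, and we leave that case open.

\begin{thebibliography}{9}

\bibitem{B}
H.~L. Bodlaender.
Complexity of path-forming games.
\emph{Theoretical Computer Science}, 110(1):215--245, 1993.

\bibitem{BK}
H.~L. Bodlaender and T.~Kloks.
Fast algorithms for the Tron game on trees.
Technical Report RUU-CS-90-11, Utrecht University, 1990.

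\bibitem{C}
J.~Cibulka, J.~Kyn\v{c}l, V.~M\'esz\'aros, R.~Stola\v{r} and P.~Valtr.
Graph sharing games: complexity and connectivity.
arXiv:1202.0847, 2012.

\bibitem{FG}
N.~Fox and C.~Geissler.
On the computational complexities of various geography variants.
arXiv:2108.09367, 2021.

\bibitem{HRUW}
D.~Hoske, J.~Rollin, T.~Ueckerdt and S.~Walzer.
Playing weighted Tron on trees.
arXiv:1412.4100, 2014.

\bibitem{M}
T.~Miltzow.
Tron, a combinatorial game on abstract graphs.
In \emph{Fun with Algorithms (FUN 2012)}, LNCS 7288, pages 293--304. Springer,
2012. Numbering as in arXiv:1110.3211.

\end{thebibliography}

\end{document}
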